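# THE DELAY MARGIN OF A CHEMOSTAT CONTROLLED FROM BIOMASS MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Jiang stabilized a chemostat with an uncertain, arbitrarily fast-varying growth delay, for every delay bound $r$, by feedback of the substrate and the biomass. We determine how much of this result survives without the substrate measurement. Let $\lambda$ be the growth exponent of the substrate equation at the equilibrium. There is a universal constant $c^*\in[\ln(27/4),\ln 8]$ with two properties. If $\lambda r>c^*$, no causal controller driven by the biomass achieves even robust Lyapunov stability. If $\lambda r<c^*$, then under a growth condition and two observability conditions, a hybrid controller which knows $r$ and the kinetics achieves robust global stabilization. The constant is the threshold of a scalar game, and its exact value is left open.

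## 1. Introduction

A stabilization result which holds for all delays raises the question of which resources make this possible. In this work we study that question for the chemostat

$$\dot X(t)=(p(t)-D(t)-b)X(t),\qquad \dot S(t)=D(t)(S_i-S(t))-\varphi(S(t))X(t). \tag{1.1}$$

Here $X>0$ is the biomass, $S\in(0,S_i)$ the substrate, $D\ge0$ the dilution rate and $b\ge0$ the mortality. The uptake is $\varphi=K\mu$. Throughout, $K,\mu\in C^1([0,S_i])$, $K>0$, $\mu(0)=0$ and $0<\mu\le\mu_{\max}$ on $(0,S_i]$. The growth rate $p$ is measurable and is only known to satisfy, for a given $r>0$,

$$\min_{t-r\le\tau\le t}\mu(S(\tau))\le p(t)\le\max_{t-r\le\tau\le t}\mu(S(\tau)). \tag{1.2}$$

This is the uncertain model (4.1) of Karafyllis and Jiang [2]. The target is an equilibrium $(X_s,S_s)$ with input $D_s>0$:

$$\mu(S_s)=D_s+b,\qquad X_s\varphi(S_s)=D_s(S_i-S_s).$$

Theorem 4.1 in [2] provides one static feedback of $(X,S)$ which stabilizes this equilibrium globally for every $r$, provided that $\mu>b$ on $[S_s,S_i]$. Little can be gained by weakening this proviso. For Haldane kinetics with $\mu(S_i)<b$, no locally Lipschitz state feedback is globally stabilizing, even without delay [4].

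The measurements are a different matter. Without delay, the substrate alone can be enough [3], and feedback of the biomass is a standard mode of operation [1]. We therefore ask whether the result of [2] can be obtained from the biomass alone. The answer depends on the number

$$\lambda:=-D_s-X_s\varphi'(S_s), \tag{1.3}$$

which is positive under strong substrate inhibition. Under hypotheses (H1)–(H3) below, the supremum of the delays which can be tolerated is

$$r^*=+\infty\ \text{ if }\lambda\le0,\qquad r^*=c^*/\lambda\ \text{ if }\lambda>0,\qquad 1.909<c^*<2.080. \tag{1.4}$$

The constant $c^*$ does not depend on the chemostat. The upper bound on $r^*$ holds for local stability and for all causal controllers, while the lower bound is achieved globally.

The closest earlier results concern linear plants.

- For an unknown constant delay and one real unstable pole $\lambda$, the margin of linear time-invariant control is at most $2/\lambda$ [5]. Periodic controllers remove this limitation [6].
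- For an integrator, fast-varying measurement delays with any known bound can be tolerated [8]. Our treatment of $\lambda=0$ uses the same act-and-wait idea.
- Okano, Wakaiki, Yang and Hespanha [7] found a tight bound, valid for all causal controllers, on the clock offset tolerated by a sampled scalar plant. As in their work, and in data-rate theory, we follow the set of states consistent with the observations.

In the present problem the observation is continuous in time, the delay windows overlap, and the controller can shape the trajectory inside every window. The constant $\ln(27/4)$ comes from exploiting this freedom. To our knowledge, (1.4) is new even for a scalar linear plant with $\lambda>0$.

Section 2 states the results and Section 3 illustrates them. Section 4 contains the proofs for the chemostat, and Section 5 concludes. The results on the game are proved in Appendix A.

**Notations.** $|I|$ is the length of an interval $I$. For a function $z$ and an interval $W$, $z(W)$ is the range of $z$ on $W$. Thus (1.2) reads $p(t)\in\mu(S([t-r,t]))$. The distance from the equilibrium is

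$$E(t):=|X(t)/X_s-1|+\max_{t-r\le\tau\le t}|S(\tau)-S_s|.$$

## 2. The Delay Margin under Biomass Feedback

**Definition 2.1:** A *biomass controller* is a map which assigns to $X(0)>0$ and to a measurable $p:\Re_+\to[0,\mu_{\max}]$ a measurable, locally bounded $D:\Re_+\to\Re_+$. The map must be causal: for every $t$, $D|_{[0,t]}$ is determined almost everywhere by $X(0)$ and $p|_{[0,t]}$. A *closed-loop solution* is a triple $(X,S,p)$, with $S$ continuous on $[-r,+\infty)$, which satisfies (1.1), (1.2) with this $D$.

A feedback driven by $X$ defines such a map when it is connected to the first equation in (1.1), provided that this loop is well posed and forward complete. The feedback may be nonlinear, time-varying, hybrid or infinite-dimensional. A solution on a finite interval can always be continued by taking $p(t)=\mu(S(t-r))$.

**Definition 2.2:** A biomass controller achieves *robust global stabilization* if:

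(i) for every $\varepsilon>0$ there is $\eta>0$ such that all closed-loop solutions with $E(0)\le\eta$ satisfy $\sup_{t\ge0}E(t)\le\varepsilon$;

(ii) for every compact $Q\subset(0,+\infty)\times(0,S_i)$, the solutions with $\{X(0)\}\times S([-r,0])\subseteq Q$ remain in a common compact subset of $(0,+\infty)\times(0,S_i)$, and $E(t)\to0$ uniformly over them.

These properties concern the state of the plant, with the controller started at $t=0$. The constant $c^*$ is defined by the following game.

**Definition 2.3:** Let $a,r,\delta>0$ and let $N\ge0$ be an integer. Put $t_k=r+k\delta$, $W_k=[t_k-r,t_k]$ and $I_{-1}=[-1,1]$. In round $k=0,\dots,N$ of the game $G(a,r,\delta,N)$, Controller extends a Lipschitz function $w$, with $w(0)=0$, to $[0,t_k]$. This defines the trajectories

$$z_\theta(t)=e^{at}\theta+w(t).$$

Opponent then names a non-empty compact interval $I_k\subseteq I_{k-1}$ such that

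$$\bigcap_{\theta\in I_k}z_\theta(W_k)\neq\emptyset. \tag{2.1}$$

Controller wins if $e^{at_N}|I_N|\le1/8$. We denote by $c^*$ the supremum of $ar$ over all games in which Controller has a winning strategy.

Condition (2.1) says that one delayed measurement is consistent with all initial values in $I_k$. For $I_k=[\alpha,\beta]$ it is equivalent to

$$\max_{W_k}z_\alpha\ge\min_{W_k}z_\beta. \tag{2.2}$$

**Theorem 2.4:** $\ln(27/4)\le c^*\le\ln8$.

**Theorem 2.5 (Impossibility):** *Suppose that $\lambda r>c^*$. There is $\varepsilon_0>0$ such that, for every biomass controller and every $\eta>0$, some closed-loop solution satisfies $E(0)\le\eta$ and $\sup_{t\ge0}E(t)\ge\varepsilon_0$.*

*If $\varphi(S)/(S_i-S)$ is not constant on any non-degenerate interval, the solution can be chosen so that $\limsup_{t\to+\infty}E(t)\ge\varepsilon_0$.*

The additional condition holds for real-analytic kinetics, because $\lambda\ne0$. For the converse we need the following hypotheses.

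**(H1)** $\mu(S)>b$ *for all* $S\in[S_s,S_i]$.

**(H2)** $\mu'(S_s)\neq0$.

**(H3)** *No $S\ne S_s$ satisfies both $\mu(S)=\mu(S_s)$ and $X_s\varphi(S)=D_s(S_i-S)$.*

**Discussion of Hypotheses (H1)–(H3):** By continuity, (H1) is equivalent to hypothesis (H) in [2]. If $K$ is constant, then (H3) always holds, and (H2) holds whenever $\lambda\ge0$. Hypothesis (H3) is necessary. Indeed, property (i) forces the response $D\equiv D_s$ to $X(0)=X_s$, $p\equiv\mu(S_s)$, so a second equilibrium with these data would persist.

**Theorem 2.6 (Stabilization):** *Suppose that (H1)–(H3) hold and that $\lambda r<c^*$. Then some biomass controller achieves robust global stabilization. Moreover, there are $C,c>0$ such that $E(t)\le Ce^{-ct}E(0)$ whenever $E(0)$ is small enough.*

Theorems 2.4–2.6 give (1.4).

**Remark:** The controller uses $r$, the kinetics, and exact values and integrals of $X$. It does not differentiate $X$. For $\lambda r<\ln(27/4)$ the underlying strategy is explicit. Theorem 2.5 uses the time variation permitted by (1.2), and makes no claim about a constant delay.

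## 3. Examples and Discussions

**Example 3.1:** Take the Haldane data of Example 1 in [4], leaving $S_i>2$ free:

$$\mu(S)=\frac{3.5\,S}{1+S+S^2},\qquad K\equiv1,\qquad b=0.1,\qquad D_s=0.9,\qquad S_s=2.$$

Then $\mu'(2)=-3/14$, $X_s=0.9(S_i-2)$ and $\lambda=0.9(3S_i-20)/14$. Hypotheses (H1)–(H3) hold for $S_i\le33$.

For $S_i\le20/3$ the biomass suffices for every $r$, although the delay-free equilibrium is unstable in open loop. For $S_i=16$ we have $\lambda=1.8$. Robust global stabilization from the biomass is then possible for $r\le1.06$. For $r\ge1.16$, every biomass controller admits non-convergent solutions which start arbitrarily close to the equilibrium. The feedback of [2], which also measures $S$, works for all $r$. ◁

**Example 3.2:** Consider $\dot z=\lambda z+v$, $y(t)=z(t-\tau(t))$, where $\lambda>0$ and $\tau:\Re_+\to[0,r]$ is measurable and unknown. Its delay margin, over all causal maps from $y$ to locally bounded $v$, is $c^*/\lambda$.

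For $\lambda r>c^*$, the proof of Theorem 2.5 applies with $x\equiv1$, $g(s)=-\lambda s$, $\tilde\mu(s)=s$ and $D=v$. It uses neither the sign of $D$ nor the equation for $x$. It produces a piecewise constant $y$, and the smallest delay which explains $y(t)$ is measurable.

For $\lambda r<c^*$, apply $v=0$ on $[0,2r]$ and let $\bar y$ be the mean of $y$ on $[r,2r]$. The number $\eta=e^{2\lambda r}|\bar y|$ satisfies $|z(2r)|\le\eta\le e^{4\lambda r}|z(0)|$. If $\eta=0$, keep $v=0$. Otherwise repeat Lemma 4.3 below at the scales $2^{-j}\eta$, using the rescaled means of $y$ on $[t_k-R+r,t_k]$ as data. This gives $|z(t)|\le Ce^{-ct}|z(0)|$. ◁

## 4. Proofs for the Delayed Chemostat Model

The following three lemmas are proved in Appendix A.

**Lemma 4.1:** *Let $\psi:[A,B]\to\Re$ be non-decreasing, with $\psi(B)-\psi(A)\le\kappa(B-A)$ and $0\le\kappa<1$. There are a number $y$ and a compact subinterval of length $(1-\kappa)(B-A)/2$ such that $y$ lies between $z$ and $\psi(z)$ for every $z$ in the subinterval.*

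**Lemma 4.2:** *Let $0<a<\lambda$ and $ar>c^*$. For all $\delta,N$, Opponent has a strategy in $G(\lambda,r,\delta,N)$ which guarantees $|I_N|>e^{-at_N}/8$.*

**Lemma 4.3:** *Let $\lambda\in\Re$ and $\lambda r<c^*$. There exist $R>r$, times $t_k=R+k\delta$ $(k=0,\dots,N)$, constants $T>t_N$ and $M,\Delta>0$, and a causal rule which produces $v:[0,T]\to[-M,M]$ from arbitrary data $y_k$ received at the times $t_k$, with the following property. If $\dot z=\lambda z+v$, $|z(0)|\le1$ and*

$$\operatorname{dist}\big(y_k,z([t_k-R,t_k])\big)\le\Delta,\qquad k=0,\dots,N, \tag{4.1}$$

*then $|z(T)|\le1/4$.*

We use the coordinates

$$x=\frac X{X_s},\qquad s=\ln\frac{S_i-S_s}{S_i-S},$$

and write $\tilde\mu(s)=\mu(S)$ and $g(s)=X_s\varphi(S)/(S_i-S)$. Then

$$\dot s=D-xg(s),\qquad g(0)=D_s,\qquad g'(0)=-\lambda. \tag{4.2}$$

The two proofs rest on the following observations.

1. Substrate trajectories which share a growth signal $p$ receive the same $D$ and $x$. If $\lambda>0$, they separate near the equilibrium at rate close to $\lambda$, whatever the controller does.
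2. In the time scale $\int x\,dt$, the substrate equation is a scalar control system which involves neither the biomass nor the delay.

**Proof of Theorem 2.5:** The proof consists of three steps.

<u>Step 1:</u> Choice of constants and of a family of solutions.

Choose $a\in(0,\lambda)$ and $\delta\in(0,r/2)$ such that $ar_0>c^*$, where $r_0=r-\delta$. Put $t_k=r_0+k\delta$ and $\kappa=e^{-\lambda\delta/2}$. Choose $N\ge1$, and then $\omega\in(0,\lambda/2]$, such that

$$(1-\kappa)e^{(\lambda-a)t_N}\ge256,\qquad e^{\omega t_N}-1\le l:=e^{-at_N}/32. \tag{4.3}$$

Let $B_\varepsilon=\{(x,s):|x-1|\le\varepsilon,\ |s|\le\varepsilon\}$. Choose $\varepsilon_1>0$ such that $B_{\varepsilon_1}$ lies in the state space and $|\lambda+xg'(s)|\le\omega$ on it. Set $\varepsilon=\varepsilon_1/(1+2e^{2\lambda t_N})$. There is $\varepsilon_0>0$ such that $(x(t),s(t))\notin B_\varepsilon$ implies $E(t)\ge\varepsilon_0$.

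Fix a controller. Take $x(0)=1$ and the histories $s_\theta(t)=\theta\max\{0,1+t/\delta\}$, $t\in[-r,0]$. Here $\theta$ ranges over a compact neighbourhood $J_0$ of $0$, so small that $E(0)\le\eta$. Once $p$ is prescribed on $[0,T)$, the functions $D$ and $x$ are determined up to time $T$ and do not depend on $\theta$. Equation (4.2) then determines $s_\theta(t)$ for $t\in[0,T]$. It is continuous and strictly increasing in $\theta$.

Call $(T,p,J)$ *admissible* if $J\subseteq J_0$ is a non-degenerate compact interval and (1.2) holds on $[0,T)$ for every $\theta\in J$. Call it a *position* if, in addition, some number $y$ belongs to $s_\theta([T-\delta,T])$ for all $\theta\in J$. An *extension* prolongs $p$ and replaces $J$ by a subinterval. The choice $T=0$, $J=J_0$, $y=0$ is a position.

<u>Step 2:</u> We prove the following claim.

**Claim:** *Every position $(T,p,J)$ has an admissible extension $(T',p',J')$, with $T'\ge T+r_0$, such that $(x(t),s_\theta(t))\notin B_\varepsilon$ for some $\theta\in J'$ and some $t\in[T,T']$.*

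Suppose not. Let $2L$ be the *width* of the position, that is, the length of $\{s_\theta(T):\theta\in J\}$. We construct a later position of at least twice this width.

Hold $p=\tilde\mu(y)$ on $[T,T+r_0)$. This is admissible for all of $J$, because every delay window involved contains $[T-\delta,T]$. In particular $L\le\varepsilon$. Relabel the trajectories by $\theta\in[-1,1]$ so that $s_\theta(T)=s_0(T)+L\theta$, and define

$$Z_\theta(t)=\frac{s_\theta(T+t)-s_0(T)}L,\qquad w=Z_0,\qquad z_\theta(t)=e^{\lambda t}\theta+w(t).$$

The function $w$ is Lipschitz on bounded intervals. We treat it as Controller's play in $G(\lambda,r_0,\delta,N)$ and answer with the strategy of Lemma 4.2. The answers $I_k=[\alpha_k,\beta_k]$ have length greater than $4l$. Put $I_k'=[\alpha_k+l,\beta_k-l]$ and $I'_{-1}=[-1,1]$.

Assume inductively that $p$ is defined up to $T+t_k$ and is admissible for $I'_{k-1}$. The corresponding trajectories stay in $B_\varepsilon$ on $[T,T+t_k]$. Inside $B_{\varepsilon_1}$, the difference of two trajectories has logarithmic derivative in $[\lambda-\omega,\lambda+\omega]$. Since $2L\le2\varepsilon$, the choice of $\varepsilon$ shows that all trajectories with $\theta\in[-1,1]$ stay in $B_{\varepsilon_1}$ on this interval. By (4.3),

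$$|Z_\theta(t)-z_\theta(t)|\le e^{\lambda t}(e^{\omega t}-1)\le le^{\lambda t},\qquad 0\le t\le t_k.$$

Hence $z_{\alpha_k}\le Z_\theta\le z_{\beta_k}$ for $\theta\in I_k'$. Let $y_k$ be a point of the intersection (2.1). Both $z_{\alpha_k}$ and $z_{\beta_k}$ take the value $y_k$ on $[t_k-r_0,t_k]$. By the intermediate value theorem, so does $Z_\theta$ for every $\theta\in I_k'$.

If $k<N$, hold $p=\tilde\mu(s_0(T)+Ly_k)$ on $[T+t_k,T+t_{k+1})$. This is admissible for $I_k'$ because $r=r_0+\delta$. The induction is complete.

At time $T+t_N$, the values of $s_\theta$ for $\theta\in I_N'$ fill an interval of length at least

$$2lLe^{(\lambda-\omega)t_N}\ge lLe^{\lambda t_N}.$$

On this interval the map $\psi:s_\theta(T+t_N)\mapsto s_\theta(T+t_N-\delta)$ is increasing, with Lipschitz constant at most $\kappa$. Lemma 4.1 therefore gives a position at time $T+t_N$. By (4.3), its width is at least

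$$\tfrac12(1-\kappa)\,lLe^{\lambda t_N}\ge4L.$$

Extensions of the new position are extensions of the old one, so the construction can be repeated indefinitely. The width doubles each time but never exceeds $2\varepsilon$. This contradiction proves the Claim.

<u>Step 3:</u> Conclusion.

The Claim, applied to the initial position, proves the first assertion.

For the second assertion, use continuity to shrink $J'$ so that all its trajectories leave $B_\varepsilon$ during $[T,T']$. The functions $s_\theta$, with $\theta$ interior to $J'$, cannot all be constant on $[T'-\delta,T']$. Otherwise (4.2) would give

$$g(s_\theta(T'))=\int_{T'-\delta}^{T'}D\,dt\ \Big/\int_{T'-\delta}^{T'}x\,dt$$

for all these $\theta$, and $g$ would be constant on an interval.

Choose $y$ in the interior of the range of a non-constant one. Then $y\in s_\theta([T'-\delta,T'])$ for all nearby $\theta$, so we have a position at time $T'$. Apply the Claim again and continue. The times tend to infinity, and the nested compact intervals have a common point. The corresponding closed-loop solution is outside $B_\varepsilon$ at arbitrarily large times. ◁

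**Proof of Theorem 2.6:** Write $D=Ux$ and use the clock $\sigma=\int x\,dt$, which the controller can compute. Then

$$\frac{dS}{d\sigma}=U(S_i-S)-X_s\varphi(S),\qquad \frac{ds}{d\sigma}=U-g(s),\qquad \frac{dx}{d\sigma}=p-b-Ux. \tag{4.4}$$

The last equation can also be written as

$$\frac{d(x-1)}{d\sigma}=-U(x-1)+(p-\mu(S_s))-(U-D_s). \tag{4.5}$$

Call the state *$\eta$-close* at time $t$ if $|x(t)-1|\le\eta$ and $|s|\le\eta$ on $[t-r,t]$.

<u>Step 1:</u> *There are $\eta_0,C_1,c>0$ and controllers $\mathcal L_\eta$, $0\le\eta\le\eta_0$, such that $\mathcal L_\eta$, started at $t=0$ from an $\eta$-close state, gives $E(t)\le C_1\eta e^{-ct}$.*

For $\eta=0$ take $U=D_s$. For $\eta>0$ take the objects of Lemma 4.3 and put $h=(R-r)/2$. The controller works in cycles of $\sigma$-length $T$, and the times $t_k$ are counted in $\sigma$ from the start of each cycle. In cycle $j\ge0$ it applies

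$$U=D_s+\eta_jv,\qquad \eta_j=2^{-j}\eta,\qquad y_k=\tilde\mu^{-1}(\bar p_k)/\eta_j.$$

Here $\bar p_k$ is the mean of $p$ over $\sigma\in[t_k-h,t_k]$. It is obtained from $x$ by integrating the last equation in (4.4). The function $\tilde\mu^{-1}$ is the local inverse provided by (H2), extended arbitrarily. We require $M\eta_0\le D_s/2$, so that $U\ge D_s/2$.

Assume inductively that $|s|\le\eta_i$ at the start of each cycle $i\le j$. In cycle $j$, let $z$ solve $dz/d\sigma=\lambda z+v$ with the same initial value as $s/\eta_j$. We have $D_s-g(s)=\lambda s+o(s)$, and $|v|\le M$ for all data. For small $\eta_0$, Gronwall's inequality therefore gives, throughout the cycle,

$$|s/\eta_j-z|\le\min\{\Delta,1/4\},\qquad |s|\le C_2\eta_j. \tag{4.6}$$

Equation (4.5) then gives $|x-1|\le C_3\eta$ up to the end of the cycle. The constants do not depend on $j$ or $\eta$. Decrease $\eta_0$ so that $C_3\eta_0\le\min\{1/2,h/r\}$ and the local inverse is valid for $|s|\le C_2\eta_0$.

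A $\sigma$-interval of length $r+h$ now lasts at least $r$ units of real time. Thus, for $\sigma\in[t_k-h,t_k]$, the delay window is contained in $[t_k-R,t_k]$. The set $\tilde\mu(s([t_k-R,t_k]))$ is an interval, so it contains $\bar p_k$. Therefore $\eta_jy_k\in s([t_k-R,t_k])$, and (4.6) implies (4.1).

By Lemma 4.3 and (4.6), $|s|\le\eta_j/2$ at the end of the cycle. This completes the induction. Since $1/2\le x\le3/2$, both $s$ and $U-D_s$ decay exponentially in real time. By (1.2) and (4.5), so does $x-1$.

<u>Step 2:</u> *There are $T_0\ge r$ and $C_4,\nu_0>0$ with the following property. If $D=D_s$ on $[0,T_0]$ and $\nu:=\max_{[0,T_0]}|\ln x|\le\nu_0$, then the state is $C_4\nu$-close at time $T_0$.*

Put $f(S)=D_s(S_i-S)-X_s\varphi(S)$. Then $f(0)>0>f(S_i)$ and

$$\dot S=f(S)-(x-1)X_s\varphi(S). \tag{4.7}$$

By (H2), there are $\varrho,c_0>0$ with $|\mu'(S)|\ge c_0$ for $|S-S_s|\le\varrho$. By (H3) and compactness, there is $\kappa_0>0$ such that $|f(S)|+|\mu(S)-\mu(S_s)|>3\kappa_0$ for all other $S\in[0,S_i]$.

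Let $T_0=2nr$, and let $\hat S$ solve $d\hat S/dt=f(\hat S)$ with $\hat S(0)=S(0)$. This solution is monotone and stays in $[0,S_i]$. Hence it varies by at most $S_i/n$ on some interval $W\subseteq[0,T_0]$ of length $2r$. On $W$,

$$|f(\hat S)|\le\frac{S_i}n\Big(\frac1{2r}+\max|f'|\Big).$$

Fix $n$ so that this bound is at most $\kappa_0$. By (4.7) and Gronwall's inequality, $|f(S)|\le2\kappa_0$ on $W$ if $\nu_0$ is small.

Since $d(\ln x)/dt=p-\mu(S_s)$, the mean of $p$ over the second half of $W$ is within $2\nu/r$ of $\mu(S_s)$. By (1.2), this mean equals $\mu(S(\tau))$ for some $\tau\in W$. If $2\nu_0/r\le\kappa_0$, it follows that $|S(\tau)-S_s|\le\varrho$, and hence that $|S(\tau)-S_s|\le2\nu/(rc_0)$.

Apply Gronwall's inequality to (4.7), forward and backward from $\tau$. It gives $|S-S_s|=O(\nu)$ on $[0,T_0]$, with a uniform constant. A further decrease of $\nu_0$ proves Step 2.

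<u>Step 3:</u> *There is a procedure, using only $X$, which brings every state to an $\eta_0$-close state. For initial data with values in a compact set, its duration is bounded and $(X,S)$ stays in a compact set.*

Choose $\bar U$ with $\bar U\ge1+X_s\max|\varphi'|$ and $\bar U(S_i-S_s)>X_s\max\varphi$. Then $\bar U>D_s$. The function $\bar U(S_i-S)-X_s\varphi(S)$ has derivative at most $-1$ and a unique zero $\bar S\in(S_s,S_i)$. By (H1), there are $S^*\in(0,S_s)$ and $m_0>0$ with $\mu-b\ge m_0$ on $[S^*,S_i]$. Apply the following inputs in succession:

(a) $D=1+\bar Ux$, for the real time $T_a=r+S_s/(S_i-S_s)$;

(b) $U=\bar U$, for a $\sigma$-length $\Sigma_1$;

(c) $U=0$, for the $\sigma$-length $\Sigma_2=\int_{S_s}^{\bar S}dS/(X_s\varphi(S))$;

(d) $U=D_s$, for a $\sigma$-length $\Sigma_3$.

In (a), $\dot S\ge S_i-S_s$ whenever $S\le S_s$. Thus $S\ge S_s$ during the last $r$ units of (a), and this persists in (b). At the end of (b), $|S-\bar S|\le S_ie^{-\Sigma_1}$.

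The solution of the first equation in (4.4) which starts (c) at $\bar S$ reaches $S_s$ at the end of (c) and stays there in (d). Given $\Sigma_3$ and $\eta'>0$, continuous dependence therefore provides $\Sigma_1$ such that $S\ge S^*$ in (b)–(d) and $|S-S_s|\le\eta'$ in (d). In these phases $dx/d\sigma\ge m_0-\bar Ux$. Hence $x$ is bounded below by the smaller of $m_0/\bar U$ and its value at the end of (a), and the phases end in finite real time.

In (a) we have $\dot x\le(\mu_{\max}-\bar Ux)x$. Consequently $x\le\bar x:=(\mu_{\max}+1/T_a)/\bar U$ at the end of (a), whatever the initial value. This bound persists in (b). Throughout (c) and (d),

$$x\le\hat x:=\max\{\bar x+\mu_{\max}\Sigma_2,\ \mu_{\max}/D_s\},$$

which does not depend on $\Sigma_1$ or $\Sigma_3$. After a $\sigma$-length $r\hat x$ in (d), the whole delay window lies in (d). For $\Sigma_3>r\hat x$, equation (4.5) gives at the end of (d)

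$$|x-1|\le(1+\hat x)e^{-D_s(\Sigma_3-r\hat x)}+\eta'\max|\mu'|/D_s.$$

Choose $\Sigma_3$ large, then $\eta'$ small, and finally $\Sigma_1$. The final state is then $\eta_0$-close.

For initial data with values in a compact set, $x$ and $D$ are uniformly bounded in (a). Hence $x$ is uniformly positive in all phases, and the duration is uniformly bounded. The inequalities $\dot S\ge-\max|\varphi'|\,XS$ and $d(S_i-S)/dt\ge-D(S_i-S)$ keep $S$ away from $0$ and $S_i$.

<u>Step 4:</u> The controller.

Apply $D=D_s$ on $[0,T_0]$ and record $\nu$. If $\nu\le\min\{\nu_0,\eta_0/C_4\}$, start $\mathcal L_{C_4\nu}$. Otherwise run the procedure of Step 3 and then start $\mathcal L_{\eta_0}$.

For every signal $p$ we have $0\le D\le\text{const}\cdot(1+x)$, and finitely many switches occur in finite time. Thus this is a biomass controller. Steps 1–3 give property (ii).

For small $E(0)$, Gronwall's inequality gives $E(t)=O(E(0))$ on $[0,T_0]$, uniformly in $p$. Hence $\nu=O(E(0))$, the first alternative is selected, and Step 1 gives $E(t)\le Ce^{-ct}E(0)$. This implies property (i). ◁

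## 5. Conclusions

When $\lambda>0$, the substrate measurement in the theorem of Karafyllis and Jiang cannot be replaced, for large delays, by any causal processing of the biomass signal. Under (H1)–(H3), its removal reduces the delay margin from infinity to $c^*/\lambda$, and local and global stabilization have the same margin. Under the same hypotheses, the margin remains infinite when $\lambda\le0$. The two bounds on $c^*$ differ by less than 9%. The exact value of $c^*$ and the borderline case $\lambda r=c^*$ are not settled here.

## Appendix A-Proofs of Theorem 2.4 and Lemmas 4.1–4.3

**Proof of Lemma 4.1:** Put $l=(1-\kappa)(B-A)/2$. Then $(B-\psi(B))+(\psi(A)-A)\ge2l$.

If $B-\psi(B)\ge l$, take $y=\psi(B)$. For $z\in[B-l,B]$ we have $\psi(z)\le y\le z$. Otherwise $\psi(A)-A\ge l$, and we take $y=\psi(A)$. For $z\in[A,A+l]$ we have $z\le y\le\psi(z)$. ◁

**Proof of Theorem 2.4:** By rescaling time we may assume that $a=1$.

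<u>Step 1:</u> Opponent wins if $r>\ln8$, for all $\delta$ and $N$.

Put $\kappa=e^{-r/3}<1/2$, $T_j=r+2jr/3$ and $J_{-1}=[-1,1]$. For $j\ge0$, apply Lemma 4.1 to the map $z_\theta(T_j)\mapsto z_\theta(T_j-r/3)$, $\theta\in J_{j-1}$, which is affine with slope $\kappa$. We obtain an interval $J_j\subseteq J_{j-1}$ with $|J_j|=(1-\kappa)|J_{j-1}|/2$, whose trajectories share a value on $[T_j-r/3,T_j]$. This interval depends only on $w|_{[0,T_j]}$.

If $T_j\le t_k<T_{j+1}$, then $W_k\supseteq[T_j-r/3,T_j]$, so Opponent may play $I_k=J_j$. Since $1-\kappa>2\kappa^2$,

$$e^{t_k}|I_k|\ge e^{T_j}|J_j|=e^r(1-\kappa)\Big(\frac{1-\kappa}{2\kappa^2}\Big)^j>4.$$

<u>Step 2:</u> An elementary inequality. For $\xi\ge1$,

$$\Phi(\xi):=\int_1^\xi\Big(1+\Big|\frac{2\zeta}3-1\Big|\Big)\frac{d\zeta}{\zeta^2}\le\frac8{27}\,\xi. \tag{A.1}$$

Indeed, $\Phi'(\xi)$ equals $(2-2\xi/3)/\xi^2$ on $[1,3/2]$ and $2/(3\xi)$ afterwards. It is continuous and decreasing, so $\Phi$ is concave. Integration gives $\Phi(9/4)=2/3$, and $\Phi'(9/4)=8/27$. The right-hand side of (A.1) is therefore the tangent line at $9/4$.

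<u>Step 3:</u> Controller wins if $r<\ln(27/4)$, for suitable $\delta$ and $N$.

Choose $\gamma>1$ and $\delta>0$ with $\gamma e^{\gamma(r+\delta)}\le27/4$, and put $\rho(t)=e^{-\gamma(t-r)}$. Controller constructs a Lipschitz function $m$, with $m=0$ on $[0,r]$ and $|\dot m|\le\gamma\rho$, and plays

$$w(t)=-e^tm(t)+\frac23\int_0^te^\tau\dot m(\tau)\,d\tau. \tag{A.2}$$

The intervals $P(t)=[m(t)-\rho(t),m(t)+\rho(t)]$ decrease with $t$. Controller maintains the inclusion $I_{k-1}\subseteq P(t_k)$, which holds for $k=0$.

Let $\tau_1\le\tau_2$ and $\theta\in P(\tau_2)$. By (A.2),

$$z_\theta(\tau_2)-z_\theta(\tau_1)=(e^{\tau_2}-e^{\tau_1})(\theta-m(\tau_2))+\int_{\tau_1}^{\tau_2}\Big(\frac23e^\tau-e^{\tau_1}\Big)\dot m(\tau)\,d\tau.$$

Substitute $\zeta=e^{\tau-\tau_1}$, and use $\rho(\tau)\le\rho(\tau_1)/\zeta$ together with (A.1). This gives

$$|z_\theta(\tau_2)-z_\theta(\tau_1)|\le\gamma\rho(\tau_1)e^{\tau_1}\Phi(e^{\tau_2-\tau_1})\le\frac8{27}\gamma\rho(\tau_1)e^{\tau_2}. \tag{A.3}$$

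By (2.1), the endpoints of $I_k$ can be named $\theta,\theta'$ so that $z_\theta(\tau_1)=z_{\theta'}(\tau_2)$ for some $\tau_1\le\tau_2$ in $W_k$. We have $\theta\in P(t_k)\subseteq P(\tau_2)$, and the left-hand side of (A.3) equals $e^{\tau_2}|I_k|$. Hence

$$|I_k|\le\frac8{27}\gamma\rho(t_k-r)\le2\rho(t_{k+1}).$$

Therefore some interval of radius $\rho(t_{k+1})$ contains $I_k$ and is contained in $P(t_k)$. Its centre is $m(t_k)+u(\rho(t_k)-\rho(t_{k+1}))$ for some $|u|\le1$. Controller sets

$$m(t)=m(t_k)+u(\rho(t_k)-\rho(t)),\qquad t\in[t_k,t_{k+1}].$$

This preserves $|\dot m|\le\gamma\rho$ and gives $I_k\subseteq P(t_{k+1})$. Finally, $e^{t_N}|I_N|\le2e^{t_N}\rho(t_N)$, which tends to zero as $N\to\infty$ because $\gamma>1$. ◁

**Proof of Lemma 4.2:** The game $G(a,r,\delta,N)$ has perfect information and finitely many rounds, so it is determined by backward induction. Since $ar>c^*$, Opponent has a winning strategy in it.

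Put $q(t)=(\lambda/a)e^{(\lambda-a)t}$. Given Controller's play $w$ in $G(\lambda,r,\delta,N)$, define

$$\tilde w(t)=\int_0^t\frac{\dot w(\tau)}{q(\tau)}\,d\tau,\qquad \tilde z_\theta(t)=e^{at}\theta+\tilde w(t).$$

Then $dz_\theta=q\,d\tilde z_\theta$. Opponent applies the winning strategy to $\tilde w$ and copies the resulting intervals. It remains to show that (2.2) for $\tilde z$ implies (2.2) for $z$.

Let $\tilde z_\alpha(\tau_2)\ge\tilde z_\beta(\tau_1)$, with $\tau_1,\tau_2\in W_k$. By the symmetry $(\theta,w)\mapsto(-\theta,-w)$ we may assume that $\tau_1\le\tau_2$. We may also replace $\tau_2$ by a maximizer of $\tilde z_\alpha$ on $[\tau_1,\tau_2]$. Integration by parts gives

$$z_\alpha(\tau_2)-z_\alpha(\tau_1)=q(\tau_1)\big(\tilde z_\alpha(\tau_2)-\tilde z_\alpha(\tau_1)\big)+\int_{\tau_1}^{\tau_2}\dot q(t)\big(\tilde z_\alpha(\tau_2)-\tilde z_\alpha(t)\big)\,dt.$$

The integral is non-negative. The first term is at least $q(\tau_1)e^{a\tau_1}(\beta-\alpha)\ge e^{\lambda\tau_1}(\beta-\alpha)$. Thus $z_\alpha(\tau_2)\ge z_\beta(\tau_1)$. ◁

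**Proof of Lemma 4.3:** For $\lambda\le0$ take any $R>r$, $N=0$ and $\Delta=1/4$. If $\lambda<0$, take $v=0$ and $T$ large. If $\lambda=0$, take $T=R+1$, with $v=0$ on $[0,R]$ and $v=-y_0$, clipped to $[-2,2]$, afterwards.

Let $\lambda>0$. By the definition of $c^*$, Controller has a winning strategy in some game $G(\lambda,R,\delta,N)$ with $R>r$. Put $\Delta=e^{-\lambda t_N}/32$. On $[0,t_N]$ we apply $v=\dot w-\lambda w$, so that $z=z_\theta$ with $\theta=z(0)$.

Let $J_k$ be the set of $\theta\in[-1,1]$ such that

$$\min_{W_j}z_\theta\le y_j+\Delta\quad\text{and}\quad\max_{W_j}z_\theta\ge y_j-\Delta\qquad\text{for all }j\le k.$$

These sets are nested compact intervals, possibly empty. Under (4.1) they contain $z(0)$. If $J_k=[\alpha,\beta]$, then $y_k\in z_\theta(W_k)$ for every $\theta\in[\alpha+\Delta,\beta-\Delta]$, because $\partial z_\theta/\partial\theta\ge1$.

Let $I_k$ be the convex hull of the integer multiples of $\Delta$ in $[\alpha+\Delta,\beta-\Delta]$, and let $I_k$ be empty if $J_k$ is. If $I_k$ is non-empty, it is a legal move of Opponent, and we extend $w$ by the winning strategy. If $I_k$ is empty, then $|J_k|\le3\Delta$, and we keep $w$ constant until $t_N$. In both cases

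$$e^{\lambda t_N}|J_N|\le1/8+4\Delta e^{\lambda t_N}=1/4.$$

Under (4.1), the trajectory of the midpoint of $J_N$ is therefore within $1/8$ of $z$ at time $t_N$. Put $T=t_N+(\ln2)/\lambda$. On $[t_N,T]$ apply the constant input which steers that trajectory to zero, or apply $v=0$ if $J_N$ is empty. The error doubles, so $|z(T)|\le1/4$.

Only finitely many sequences $(I_k)$, and hence finitely many functions $w$, can occur. Since the midpoint lies in $[-1,1]$, the input $v$ is bounded independently of the data. ◁

## References

[1] De Leenheer, P. and H. L. Smith, "Feedback Control for Chemostat Models", *Journal of Mathematical Biology*, 46, 2003, 48-70.

[2] Karafyllis, I. and Z.-P. Jiang, "New Results in Trajectory-Based Small-Gain with Application to the Stabilization of a Chemostat", arXiv:1002.4489, 2010.

[3] Karafyllis, I. and Z.-P. Jiang, "Reduced Order Dead-Beat Observers for a Bioreactor", arXiv:1006.4916, 2010.

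[4] Karafyllis, I., E. Loko, M. Krstic and A. Chaillet, "Global Stabilization of Chemostats with Nonzero Mortality and Substrate Dynamics", arXiv:2502.09310, 2025.

[5] Middleton, R. H. and D. E. Miller, "On the Achievable Delay Margin Using LTI Control for Unstable Plants", *IEEE Transactions on Automatic Control*, 52(7), 2007, 1194-1207.

[6] Miller, D. E. and D. E. Davison, "Stabilization in the Presence of an Uncertain Arbitrarily Large Delay", *IEEE Transactions on Automatic Control*, 50(8), 2005, 1074-1089.

[7] Okano, K., M. Wakaiki, G. Yang and J. P. Hespanha, "Stabilization of Networked Control Systems Under Clock Offsets and Quantization", *IEEE Transactions on Automatic Control*, 63(6), 2018, 1708-1723.

[8] Zhang, K.-K., E. Fridman and P. Wang, "Fixed-Time Stabilization of Systems with Nilpotent Matrices in the Presence of Large Unknown Delays", arXiv:2607.24595, 2026.
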